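\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm,algorithmic,amsmath,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Serverless Hazard Alignment: From Local to Pooled AUPRC at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-party maximization of the area under the precision-recall curve (AUPRC), as formulated by Wu, Hu, Pei and Huang, trains a model on the mean of the average precisions (AP) of $N$ worker nodes. This objective never compares scores from different nodes, and it can be perfect while the AP of the pooled data is close to zero. We ask whether the nodes can carry their local AP over to the pooled ranking without communicating, and how many labels this takes.

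We show that if each node replaces its score by the cumulative hazard of its own positive class, then the pooled AP \emph{equals} the prevalence-weighted mean of the local APs, for arbitrary local distributions. We call this rule Serverless HAzard aLignmEnt (SHALE). We then give a randomized sample version, SHALE-R. With $k$ positive samples per node on average, its pooled AP has bias at most $7/k$ and root mean square error at most $15/k+5/\sqrt{Nk}$, whatever the class imbalance and heterogeneity. Both terms are optimal in the worst case up to constants, even for a server that sees every sample. In contrast, per-node isotonic regression, Platt scaling and empirical precision can lose $\Omega(1/\sqrt{k})$ for every $N\ge2$. The number of positives that a node needs for an expected loss of $\varepsilon$ thus drops from $\Omega(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-1})$.
\end{abstract}

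\maketitle

\section{Introduction}
AUPRC, usually computed as average precision (AP), is a standard metric for imbalanced data. When the data are spread over several parties, the AP of the pooled data is awkward to optimize, because the precision at one positive example depends on the scores held by every party. Wu et al.~\cite{wu2023} therefore let each worker node form the AP of its own distribution. Their serverless algorithms, SLATE and SLATE-M, maximize a surrogate for the mean of these local values.

Many applications, however, use one ranking or one threshold for all parties, as when several hospitals refer patients to the same specialist unit. Local APs are unchanged by increasing transformations of each node's scores, so they do not control such a ranking. Suppose that $N$ nodes with prevalence $\pi$ all rank their own data perfectly, but their scores occupy disjoint ranges. Every local AP is $1$. A positive example in the $n$-th range from the top, $n\ge2$, has pooled precision at most $n\pi/(n-1)$, so the pooled AP is at most $1/N+2\pi$. The usual remedy is to calibrate the scores of each group separately \cite{dave2021}.

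Three difficulties stand in the way of a guarantee. First, precision is a ratio, and pooling mixes its numerators and denominators. Putting all nodes on a common quantile scale can still lose a constant (Section~\ref{sec:example}).

Second, a node knows little about its own precision curve. With $k$ positive samples, even its empirical AP has a standard error of order $k^{-1/2}$ \cite{jiang2026}, and the curve is noisiest at the top of the ranking.

Third, the estimation errors decide the pooled order. Nodes that overrate their own data move to the top, so the errors need not cancel as $N$ grows. This leads to the question of the paper: \textbf{Can each node rescore its own data, without communication, so that the mean local AP becomes the pooled AP, and how many labels does it need?}

We answer both parts. The contributions are these.
\begin{itemize}[leftmargin=5.5mm]
\item We find a score scale on which AP is exactly additive. After each node applies the cumulative hazard of its positive class (SHALE), the pooled AP equals the prevalence-weighted mean $L$ of the local APs. The precision curves may be flat, non-monotone or unrelated to each other.
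\item We give a sample version (SHALE-R) whose pooled AP is within $7/k$ of $L$ in expectation. Its root mean square error is $O(1/k+1/\sqrt{Nk})$, which gives a linear speedup in the number of nodes. The constants are absolute.
\item We prove matching worst-case lower bounds that hold even with unlimited communication.
\item We prove that the standard calibration methods can lose $\Omega(k^{-1/2})$, however many nodes take part. SHALE-R improves on them quadratically.
\end{itemize}

\section{Related Work}
\subsection{AUPRC Maximization}
Qi et al.~\cite{qi2021} and Wang and Yang~\cite{wang2022} optimize a compositional surrogate of AP on one machine. Wu et al.~\cite{wu2023} treat the mean of local surrogates over a network. FeDXL~\cite{guo2022} optimizes objectives that couple the data of different nodes, and exchanges prediction scores through a server to do so. These works bound the cost of finding a stationary point. Our results concern AP itself and apply to any trained model.

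\subsection{Local and Pooled Average Precision}
The closest work is that of Ramzi et al.~\cite{ramzi2021}, who call the difference between mean batch AP and pooled AP the decomposability gap. They bound it by juxtaposing the batches, and their refined bound is small when shared thresholds nearly separate the classes. Dave et al.~\cite{dave2021} find empirically that per-class calibration improves pooled AP in object detection. Psomas et al.~\cite{psomas2026} train on pooled AP directly, compare with post-hoc score normalization, and discuss the best pooled AP compatible with given per-query rankings. We know of no earlier identity between local and pooled AP for arbitrary distributions, and of no finite-sample rate for closing the gap.

Two ideas from statistics are precursors. For ROC curves, standardizing each group's score by the distribution of its negatives makes the pooled curve a weighted mean of the group curves. This is the covariate-adjusted ROC curve of Janes and Pepe~\cite{janes2009}, and Theorem~\ref{thm:identity} is its counterpart for AP. In multiple testing, groups that are cut at the same false discovery rate, that is, at the same precision, keep that rate when combined \cite{efron2008}. This is a natural way to keep the pooled AP from falling when the curves are known. It does not give an identity in general, and its plug-in version is covered by our lower bound in Theorem~\ref{thm:calib}.

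\subsection{Calibration and Cumulative Hazards}
Platt scaling~\cite{platt1999} and isotonic regression~\cite{zadrozny2002} estimate the probability of the positive class. Federated calibration is studied in \cite{cormode2022}, and minimax rates for many calibration maps with few labels in \cite{li2026}. Our maps do not estimate probabilities, and the faster rate depends on this.

We borrow several classical tools: the Nelson--Aalen estimator \cite{nelson1972,aalen1978}, the fact that cumulative hazard is a clock with unit event rate \cite{cox1968,papangelou1972}, and reverse martingales of order statistics, as used for false discovery rates in \cite{storey2004}. Our random increments resemble the Bayesian bootstrap for censored data \cite{lo1993}. The discrete form of Lemma~\ref{lem:basic}(a) is familiar from user models in information retrieval \cite{moffat2017}.

\section{Preliminary}
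\subsection{Multi-Party Ranking}
\textbf{Notations}: Node $n\in[N]$ has a distribution $\mathcal D_n$ over examples $(\mathbf z,y)$ with $y\in\{0,1\}$. A trained model $\mathbf x$ gives the score $h(\mathbf z)=h(\mathbf x;\mathbf z)$. The \emph{position} of an example at node $n$ is
\[
u=\Pr\nolimits_{\mathbf z'\sim\mathcal D_n}\big(h(\mathbf z')\ge h(\mathbf z)\big).
\]
For scores without atoms, $u$ is uniform on $[0,1]$, and $u=0$ is the top. Let $\eta_n(u)=\Pr_{\mathcal D_n}(y=1\mid u)$ and
\[
G_n(u)=\int_0^u\eta_n(v)\,dv,\quad p_n(u)=\frac{G_n(u)}{u},\quad \pi_n=G_n(1).
\]
Thus $p_n$ is the local precision and $\pi_n$ is the local prevalence. We write $\av{a_n}=\frac1N\sum_n a_n$, $\bar\pi=\av{\pi_n}$ and $\|X\|_q=(\E|X|^q)^{1/q}$.

The \emph{pool} is the set of items $(n,u)\in[N]\times[0,1]$. Each node has mass $1$ unless stated otherwise. A \emph{pooled ranking} is a measure-preserving map from the pool to $[0,N]$, which assigns to each item the mass ranked above it.

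\subsection{AUPRC}
AP is the mean precision at a positive example. At node $n$ it is given by
\[
\pi_n\AP_n=S_n:=\int_0^1p_n(u)\,\eta_n(u)\,du.
\]
For a pooled ranking, let $G(t)$ be the positive mass among the top mass $t$, and let $P=G(t)/t$ be the pooled precision. The pooled AP is
\[
\AP=\frac{S}{N\bar\pi},\qquad S=\int_0^N\frac{G(t)}{t}\,dG(t).
\]
We compare it with the local objective
\begin{equation}\label{eq:L}
L=\frac{\sum_n\pi_n\AP_n}{\sum_n\pi_n}=\frac{\sum_nS_n}{N\bar\pi}.
\end{equation}
For equal prevalences, $L$ is the quantity whose surrogate is maximized in \cite{wu2023}. Remark~\ref{rem:weights} discusses unequal prevalences. All APs in this paper are population quantities, so they measure performance on fresh data.

\section{Algorithms}
We first describe the rule for known distributions, and then its sample version.

\subsection{Serverless Hazard Alignment (SHALE)}
Imagine deleting the pool from the bottom up. When node $n$ has $[0,u_n]$ left, the pooled precision is
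\begin{equation}\label{eq:mean}
P=\frac{\sum_nu_n\,p_n(u_n)}{\sum_nu_n}.
\end{equation}
A positive example deleted from node $n$ contributes $P$ to $S$ and $p_n(u_n)$ to $S_n$. By \eqref{eq:mean}, these contributions balance if every node gives up positives at a rate proportional to its remaining mass $u_n$. A node can follow this schedule on its own by using the new score
\begin{equation}\label{eq:hazard}
\Lambda_n(u)=\int_u^1\frac{\eta_n(v)}{v}\,dv.
\end{equation}
This is the cumulative hazard obtained by reading the score as time, positives as events, and negatives as censored observations. SHALE sorts the pool by decreasing $\Lambda_n(u)$.

\subsection{SHALE-R}
Algorithm~\ref{alg} replaces \eqref{eq:hazard} by a randomized estimate.

\begin{algorithm}[t]
\caption{SHALE-R Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} score function $h$, sample size $m$
\FOR{$n=1,\dots,N$, independently}
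\STATE Draw $m$ samples $(\mathbf z_{n,j},y_{n,j})$ from $\mathcal D_n$, numbered so that $h(\mathbf z_{n,1})>\dots>h(\mathbf z_{n,m})$
\STATE Draw independent $E_{n,1},\dots,E_{n,m}\sim\mathrm{Exp}(1)$
\STATE $\hat\Lambda_n(\mathbf z)=\sum_{j:\,h(\mathbf z_{n,j})\le h(\mathbf z)}\;y_{n,j}E_{n,j}/j$
\ENDFOR
\STATE {\bfseries Output:} rank an example $\mathbf z$ of node $n$ by the key $(\hat\Lambda_n(\mathbf z),\,n,\,h(\mathbf z))$, in decreasing lexicographic order
\end{algorithmic}
\end{algorithm}

In Line 5, an example collects the reciprocal ranks of the positive samples below it. With all $E_{n,j}=1$ this would be the Nelson--Aalen estimator. The exponential weights in Line 4 make the deletion process memoryless, which our analysis uses. Line 7 breaks ties so that every local ranking is preserved. A node needs one sort, stores one threshold and one value for each positive sample, and sends no message to build its map.

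\section{Theoretical Analysis}
This section states the results. All proofs are in the appendix.

\subsection{Assumptions}
\begin{assumption}\label{ass:1}
We have $\bar\pi>0$, and the score has no atoms under any $\mathcal D_n$.
\end{assumption}
\begin{assumption}\label{ass:2}
Node $n$ has $m\ge1$ i.i.d.\ samples from $\mathcal D_n$, independent of the model and of the other nodes.
\end{assumption}
Atoms can be removed by breaking ties at random. The functions $\eta_n$ are otherwise arbitrary, and some nodes may have no positives. We measure the sample size by
\[
k=(m+1)\bar\pi,
\]
which is within $1$ of the expected number of positive samples per node.

\subsection{Exactness of SHALE}
\begin{theorem}\label{thm:identity}
Suppose Assumption~\ref{ass:1} holds. Give the nodes any masses $w_n>0$, and sort the pool by decreasing $\Lambda_n(u)$, with ties broken arbitrarily. Then
\[
\AP=\frac{\sum_nw_n\pi_n\AP_n}{\sum_nw_n\pi_n}.
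\]
In particular, $\AP=L$ for equal masses.
\end{theorem}
\begin{remark}
The identity holds for every model $\mathbf x$. Hence maximizing the separable objective \eqref{eq:L} is the same problem as maximizing the pooled AP of the aligned model. The map $\Lambda_n$ does not depend on the other nodes or on their masses, so nodes can join or leave without any realignment.
\end{remark}
\begin{remark}\label{rem:weights}
If all $\pi_n>0$, the choice $w_n=1/\pi_n$ shows that the unweighted mean $\av{\AP_n}$ used in \cite{wu2023} is also a pooled AP. It belongs to the mixture in which all nodes supply the same positive mass. For equal masses, the unweighted mean can be out of reach. Take $\eta_1\equiv\epsilon$ and $\eta_2=\mathbf 1_{[0,\epsilon^2]}$, so that $\av{\AP_n}>1/2$. Every pooled ranking has $P\le\epsilon+\min\{1,\epsilon^2/t\}$, and Lemma~\ref{lem:basic}(b) gives $\AP\le5\epsilon$.
\end{remark}

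\subsection{Error Analysis of SHALE-R}
\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:1} and \ref{ass:2} hold. For all $N$ and $m$, the ranking produced by Algorithm~\ref{alg} satisfies
\[
\big|\E[\AP]-L\big|\le\frac7k,\qquad
\big\|\AP-L\big\|_2\le\frac{15}{k}+\frac{5}{\sqrt{Nk}}.
\]
\end{theorem}
\begin{corollary}\label{cor}
If $k\ge7/\varepsilon$, then $\E[\AP]\ge L-\varepsilon$. If
\[
k\ge\max\Big\{\frac{30}{\varepsilon},\frac{100}{N\varepsilon^2}\Big\},
\]
then $\|\AP-L\|_2\le\varepsilon$.
\end{corollary}
\begin{remark}
Corollary~\ref{cor} gives a linear speedup until $N$ is of order $1/\varepsilon$. For $N\ge k$, the pooled AP matches $L$ to order $1/k$, although each node measures its own AP only to order $k^{-1/2}$. The proof does not use closeness of $\hat\Lambda_n$ to $\Lambda_n$. It writes $\AP-L$ as two martingales plus a remainder of order $1/k$.
\end{remark}

\subsection{Lower Bounds}
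A \emph{procedure} is any randomized map from all $Nm$ samples to a pooled ranking. It may know $\bar\pi$ and the score distributions, and it may reorder items inside a node. In the instances below the only feature is the position $u$, and the score is $1-u$.

\begin{theorem}\label{thm:lower}
Fix $N\ge2$, $m\ge1$ and any procedure.
\begin{enumerate}[label=(\alph*),leftmargin=6mm]
\item For every $\bar\pi\in(0,1/2]$ with $k\ge1$, some instance with mean prevalence $\bar\pi$ has $\E[\AP]\le L-1/(14000\,k)$.
\item Some instance with $\bar\pi=1/2$ has $\E|\AP-L|\ge1/(725\sqrt{Nk})$.
\end{enumerate}
\end{theorem}
Thus neither term of Theorem~\ref{thm:main} can be improved, and communication changes the worst-case error by at most a constant factor. We next turn to the existing methods.

\begin{definition}\label{def}
A local rule maps $m$ samples to a new score $\hat\phi(u)$, possibly at random. It is a \emph{root-$m$ calibrator} if every compact $K\subset(0,1)$ has a constant $C_0$ with the following property. For all large $m$ and all $p\in K$, if $\eta\equiv p$, then with probability at least $1/2$ the set $\{u:|\hat\phi(u)-p|<C_0/\sqrt m\}$ has mass at least $3/4$.
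\end{definition}
The definition only asks the rule to recover the prevalence when the score is uninformative. It holds for isotonic regression, Platt scaling, binning with a fixed number of bins, and empirical precision with or without interpolation (Appendix~\ref{app:calib}).

\begin{theorem}\label{thm:calib}
Fix a root-$m$ calibrator and $\pi\in(0,1)$. Let each node apply the calibrator independently, and sort the pool by the outputs, with ties broken arbitrarily. There is a constant $c>0$ such that, for all large $m$ and all $N\ge2$, some instance with identical nodes of prevalence $\pi$ has
\[
\E[\AP]\le L-c/\sqrt k .
\]
\end{theorem}

\section{A Worked Example}\label{sec:example}
Take two nodes with $\eta_1\equiv a$ and $\eta_2\equiv b<a$, so that $L=(a^2+b^2)/(a+b)$. Aligning the quantiles of all examples, or those of the negatives as in \cite{janes2009}, gives constant precision $(a+b)/2$. SHALE uses the scores $a\ln(1/u)$ and $b\ln(1/u)$. Table~\ref{tab} lists the values obtained by direct integration.

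\begin{table}[h]
\caption{Pooled AP of two nodes, with values for $a=0.09$ and $b=0.01$}\label{tab}
\begin{tabular}{lcc}
\toprule
Ranking & Formula & Value\\
\midrule
Node 2 above node 1 & $L-\frac{a(a-b)}{a+b}\ln2$ & 0.032\\
Quantile alignment & $(a+b)/2$ & 0.050\\
SHALE & $L$ & 0.082\\
Node 1 above node 2 & $L+\frac{b(a-b)}{a+b}\ln2$ & 0.088\\
\bottomrule
\end{tabular}
\end{table}

The last row is the ranking by true probabilities, and it shows the scope of our results. The benchmark is $L$, the value that local training controls, and the best pooled ranking can exceed it. With many labels and clearly different nodes, probability calibration can therefore do better than SHALE.

\section{Conclusion}
We related the local objective of multi-party AUPRC maximization to the AUPRC of the pooled data. On the cumulative hazard scale, the pooled AP equals the prevalence-weighted mean of the local APs. A randomized Nelson--Aalen map, built without communication from about $k$ positives per node, attains this value with bias $O(1/k)$ and root mean square error $O(1/k+1/\sqrt{Nk})$. No procedure has a better worst-case order, and standard calibration methods can lose $\Omega(k^{-1/2})$.

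\appendix
\onecolumn

\section{Supplementary Material}
\subsection{Basic Lemma}
\begin{lemma}\label{lem:basic}
(a) $S_n=\int_0^1\Lambda_n(u)\eta_n(u)\,du$.

(b) For any pooled ranking, put $g(r)=G(Nr)/N$ for $r\in[0,1]$. Then
\[
\frac SN=\frac12\int_0^1\Big(\frac{g(r)}r\Big)^2dr+\frac{\bar\pi^2}2,
\qquad
S_n=\frac12\int_0^1\Big(\frac{G_n(r)}r\Big)^2dr+\frac{\pi_n^2}2 .
\]
\end{lemma}
\begin{proof}
Both sides of (a) equal $\iint_{u\le v}\eta_n(u)\eta_n(v)v^{-1}\,du\,dv$. For (b), integrate $S/N=\int_0^1(2r)^{-1}\,d(g^2)$ by parts. The boundary term at $0$ vanishes because $0\le g(r)\le r$. The formula for $S_n$ is the case of one node.
\end{proof}

\section{SHALE}
\subsection{Proof of the Intermediate Lemma}
\begin{lemma}\label{lem:clock}
For $s\ge0$, let $T_n(s)$ be the mass of $\{u:\Lambda_n(u)>s\}$. For every Borel $f\ge0$,
\[
\int_0^1f(\Lambda_n(u))\,\eta_n(u)\,du=\int_0^\infty f(s)\,T_n(s)\,ds .
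\]
\end{lemma}
\begin{proof}
The function $\Lambda_n$ is nonincreasing and locally absolutely continuous on $(0,1]$, with $\Lambda_n(1)=0$ and $\Lambda_n'(u)=-\eta_n(u)/u$ almost everywhere. We have $T_n(\Lambda_n(u))=u$ outside the countably many intervals on which $\Lambda_n$ is constant. On those intervals $\eta_n=\Lambda_n'=0$ almost everywhere. Hence $\eta_n(u)=-T_n(\Lambda_n(u))\Lambda_n'(u)$ almost everywhere. Substitute $s=\Lambda_n(u)$, and note that $T_n(s)=0$ for $s\ge\Lambda_n(0+)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:identity}}
\begin{proof}
Let $T(s)=\sum_nw_nT_n(s)$ be the pooled mass with new score above $s$, and let $H(s)\le T(s)$ be the positive mass with new score above $s$. By Lemma~\ref{lem:clock}, the new scores of the pooled positives have density $T(s)$. At most countably many score values carry nonzero mass, so almost no positive example takes one of these values. The pooled precision at almost every positive example with new score $s$ is therefore $H(s)/T(s)$, however ties are broken. It follows that
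\[
S=\int_{\{T>0\}}\frac{H(s)}{T(s)}\,T(s)\,ds=\int_0^\infty H(s)\,ds
=\sum_nw_n\int_0^1\Lambda_n(u)\eta_n(u)\,du=\sum_nw_nS_n ,
\]
where the last step is Lemma~\ref{lem:basic}(a). Divide by the total positive mass $\sum_nw_n\pi_n$.
\end{proof}

\section{SHALE-R}
\subsection{The Deletion Process}
Let $U_{n,1}<\dots<U_{n,m}$ be the positions of the samples of node $n$, and set $U_{n,0}=0$ and $U_{n,m+1}=1$. Put
\[
\mu=\frac1{m+1},\qquad M_{n,j}=\frac{U_{n,j}}{j}\quad(1\le j\le m+1),\qquad I_{n,j}=(U_{n,j},U_{n,j+1}]\quad(0\le j\le m).
\]
Then $M_{n,m+1}=\mu$ and $k=\bar\pi/\mu$. On $I_{n,j}$, the new score is the constant $\sum_{i>j}y_{n,i}E_{n,i}/i$, which we call the level.

Delete the pool from the bottom of the output ranking to the top. This takes $N(m+1)$ steps. \emph{Step $(n,j)$} deletes $I_{n,j}$ from right to left and, if $j\ge1$, reveals $(U_{n,j},y_{n,j})$. By Line 7 of Algorithm~\ref{alg}, the steps almost surely follow these rules.
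\begin{itemize}
\item The first step is $(1,m)$. If step $(n,j)$ reveals $y_{n,j}=0$, the next step is $(n,j-1)$.
\item If it reveals $y_{n,j}=1$, node $n$ \emph{pauses at rank $j$}, and its level rises by $E_{n,j}/j$. After step $(n,0)$, node $n$ is empty.
\item When a node pauses or becomes empty, the unstarted node of smallest index starts. If all nodes have started, the paused node of lowest level \emph{resumes}.
\end{itemize}
Every pause ends with exactly one resumption. Just before a resumption, every nonempty node is paused.

The \emph{history} consists of the steps selected so far and the samples revealed so far. It does not include the values $E_{n,j}$. We consider it both just before and just after each selection of a step, which gives a finite filtration. The functions $\eta_n$ are fixed, so the history determines the current pooled precision \eqref{eq:mean}.

For $1\le j\le m$, let $P^-_{n,j}$ be the pooled precision at the end of step $(n,j)$. For $1\le j\le m+1$, let $P^+_{n,j}$ be the pooled precision at the start of step $(n,j-1)$. At both moments node $n$ has $[0,U_{n,j}]$ left, and $P^+_{n,j}=P^-_{n,j}$ if $y_{n,j}=0$. Let
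\[
Z_{n,j}=\int_{I_{n,j}}\big(P-p_n(u)\big)\,\eta_n(u)\,du ,
\]
where $P$ is the pooled precision at the item $(n,u)$. Below, $\sum_{n,j}$ runs over $n\in[N]$ and $1\le j\le m$. We have
\begin{equation}\label{eq:decomp}
N\bar\pi\,(\AP-L)=\sum_nZ_{n,0}+\sum_{n,j}Z_{n,j}=A+B+R,
\end{equation}
where
\begin{align*}
A&=\sum_{n,j}\Big[Z_{n,j}-y_{n,j}M_{n,j}\big(P^-_{n,j}-p_n(U_{n,j})\big)\Big],\\
B&=\sum_{n,j}y_{n,j}M_{n,j}\big(P^+_{n,j}-p_n(U_{n,j})\big),\\
R&=\sum_nZ_{n,0}-\sum_{n,j}M_{n,j}\big(P^+_{n,j}-P^-_{n,j}\big).
\end{align*}
No factor $y_{n,j}$ is needed in $R$, because the terms with $y_{n,j}=0$ vanish.

\subsection{Proofs of the Intermediate Lemmas}
\begin{lemma}\label{lem:law}
(a) Condition on the history at the start of step $(n,j)$, where $j\ge1$, and put $v=U_{n,j+1}$. Then $U_{n,j}$ has density $ju^{j-1}/v^j$ on $[0,v]$. Given also $U_{n,j}$, the label $y_{n,j}$ is Bernoulli with mean $\eta_n(U_{n,j})$.

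(b) Condition on the history just before a resumption. Each paused node is selected with probability proportional to the rank at which it is paused.
\end{lemma}
\begin{proof}
First condition on all samples, and read the level as time. A pause at rank $j$ lasts an independent exponential time of rate $j$. By memorylessness, the next node to resume is selected with probability proportional to its rate, whatever the earlier order of the steps. These probabilities are functions of the history, which proves (b).

It also follows that the probability of any initial sequence of selections, given all samples, depends only on the samples revealed before the last selection. So, for the unrevealed samples, conditioning on the history is the same as conditioning on the revealed samples. The nodes are independent. By the Markov property of order statistics, the $j$ unrevealed samples of node $n$ are then distributed as a sorted i.i.d.\ sample restricted to positions in $[0,v]$. Their largest position is $U_{n,j}$, which proves (a).
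\end{proof}

\begin{lemma}\label{lem:mart}
We have $\E A=\E B=0$, $\|A\|_2\le2\sqrt{2N\bar\pi\mu}$ and $\|B\|_2\le\sqrt{2N\bar\pi\mu}$.
\end{lemma}
\begin{proof}
During step $(n,j)$ the other nodes do not move. Hence $P-p_n(u)=f(u)$ for a function $f$ with $|f|\le1$ that is known at the start of the step. By Lemma~\ref{lem:law}(a), a point $u\le v$ lies in $I_{n,j}$ with conditional probability $(u/v)^j$. The conditional mean of $Z_{n,j}$ is therefore
\[
\int_0^vf(u)\eta_n(u)\Big(\frac uv\Big)^jdu=\int_0^v\eta_n(u)\,\frac uj\,f(u)\,\frac{ju^{j-1}}{v^j}\,du .
\]
The right side is the conditional mean of $y_{n,j}M_{n,j}f(U_{n,j})$. Thus the terms of $A$, taken in the order of the steps, are martingale differences.

The terms of $B$ with $y_{n,j}=1$ correspond to the resumptions. Just before one, let the nonempty nodes be paused at ranks $j_n$ and positions $u_n$. By Lemma~\ref{lem:law}(b), the next term has conditional mean
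\[
\sum_n\frac{j_n}{\sum_lj_l}\cdot\frac{u_n}{j_n}\big(P-p_n(u_n)\big)
=\frac1{\sum_lj_l}\sum_nu_n\big(P-p_n(u_n)\big)=0,
\]
where the sums run over the nonempty nodes and the last step is \eqref{eq:mean}. So the terms of $B$ are also martingale differences.

It remains to bound the second moments. Two points $u,v$ lie in the same interval $I_{n,j}$ with probability $(1-|u-v|)^m$. Hence
\[
\E\sum_{j=1}^mZ_{n,j}^2\le\E\sum_{j=0}^m\Big(\int_{I_{n,j}}\eta_n\Big)^2\le\int_0^1\!\!\int_0^1\eta_n(u)(1-|u-v|)^m\,dv\,du\le2\pi_n\mu .
\]
A sample at position $u$ has rank $1+J$ with $J\sim\mathrm{Bin}(m-1,u)$, and
\[
\E\frac1{(1+J)^2}\le\E\frac2{(1+J)(2+J)}\le\frac2{m(m+1)u^2}.
\]
Summing over the $m$ samples gives
\[
\E\sum_{j=1}^my_{n,j}M_{n,j}^2=m\int_0^1\eta_n(u)\,u^2\,\E\frac1{(1+J)^2}\,du\le2\pi_n\mu .
\]
Orthogonality of martingale differences and $(a-b)^2\le2a^2+2b^2$ now give $\E A^2\le8N\bar\pi\mu$ and $\E B^2\le2N\bar\pi\mu$.
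\end{proof}

\begin{lemma}\label{lem:rem}
We have $|\E R|\le7N\mu$ and $\|R\|_2\le15N\mu$.
\end{lemma}
\begin{proof}
For $1\le j\le m$, the variable $U_{n,j}$ has the $\mathrm{Beta}(j,m+1-j)$ distribution. The kurtosis of a $\mathrm{Beta}(a,b)$ variable with $a,b\ge1$ is
\[
3+\frac{6[(a-b)^2(a+b+1)-ab(a+b+2)]}{ab(a+b+2)(a+b+3)}\le3+\frac{6(a-b)^2}{ab(a+b+3)}\le9 .
\]
Together with the usual mean and variance formulas, this gives
\begin{equation}\label{eq:beta}
\E M_{n,j}=\mu,\qquad\|M_{n,j}-\mu\|_2\le\frac\mu{\sqrt j},\qquad\|M_{n,j}-\mu\|_4\le\frac{9^{1/4}\mu}{\sqrt j},\qquad\|M_{n,1}\|_2\le\sqrt2\,\mu .
\end{equation}
Let $C_{n,j}=P^-_{n,j}-P^+_{n,j+1}$ be the change of the pooled precision during step $(n,j)$. Then $R=R_1-R_2+R_3+R_4$, where
\[
R_1=\sum_nZ_{n,0},\quad
R_2=\sum_{n,j}M_{n,j}(P^+_{n,j}-P^+_{n,j+1}),\quad
R_3=\mu\sum_{n,j}C_{n,j},\quad
R_4=\sum_{n,j}(M_{n,j}-\mu)C_{n,j}.
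\]

For the first term, $|Z_{n,0}|\le U_{n,1}=M_{n,1}$. So $|\E R_1|\le N\mu$ and $\|R_1\|_2\le1.42N\mu$.

For the second term, fix $n$, drop it from the notation, and put $Q_j=P_j^+-\frac12\in[-\frac12,\frac12]$. Summation by parts gives
\[
\sum_{j=1}^mM_j(Q_j-Q_{j+1})=M_1Q_1-\mu Q_{m+1}-\sum_{j=1}^mQ_{j+1}(M_j-M_{j+1}).
\]
At the start of step $(n,j)$, the value $Q_{j+1}$ is known, and $M_j$ has conditional mean $U_{j+1}/(j+1)=M_{j+1}$ by Lemma~\ref{lem:law}(a). The last sum is therefore a sum of martingale differences. It has mean $0$ and second moment at most $\frac14\sum_j\E(M_j-M_{j+1})^2=\frac14\mathrm{Var}(M_1)\le\mu^2/4$. Summing over $n$ and using \eqref{eq:beta}, we get $|\E R_2|\le N\mu$ and $\|R_2\|_2\le\frac12(\sqrt2+2)N\mu\le1.71N\mu$.

For the third term, there are $N$ steps of the form $(n,0)$, and the last step of the process is one of them. They split the other steps into at most $N$ consecutive runs. Within a run, the changes $C_{n,j}$ telescope to a difference of two precisions. Hence $|R_3|\le N\mu$.

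For the fourth term, during a step of node $n$ we have $|\partial P/\partial u_n|=|\eta_n(u_n)-P|/\sum_lu_l\le1/u_n$ almost everywhere. Thus $|C_{n,j}|\le\ln(U_{n,j+1}/U_{n,j})$. This logarithm is exponential with rate $j$ by Lemma~\ref{lem:law}(a), so $\|C_{n,j}\|_2\le\sqrt2/j$ and $\|C_{n,j}\|_4\le24^{1/4}/j$. The Cauchy--Schwarz inequality, \eqref{eq:beta} and $\sum_{j\ge1}j^{-3/2}<2.613$ give
\[
\E|R_4|\le\sqrt2\cdot2.613\,N\mu\le3.7N\mu,\qquad
\|R_4\|_2\le216^{1/4}\cdot2.613\,N\mu\le10.1N\mu .
\]

Adding the four bounds gives $|\E R|\le6.7N\mu$ and $\|R\|_2\le14.3N\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Insert Lemmas~\ref{lem:mart} and \ref{lem:rem} into \eqref{eq:decomp}, and use $k=\bar\pi/\mu$:
\[
|\E[\AP]-L|\le\frac{7N\mu}{N\bar\pi}=\frac7k,\qquad
\|\AP-L\|_2\le\frac{15N\mu+3\sqrt{2N\bar\pi\mu}}{N\bar\pi}\le\frac{15}k+\frac5{\sqrt{Nk}} .
\]
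Corollary~\ref{cor} follows by substituting the stated values of $k$.
\end{proof}

\section{Lower Bounds}
\subsection{Proof of the Intermediate Lemma}
Fix a pooled ranking and $r\in[0,1]$. Let $r_n$ be the mass of node $n$ among the top mass $Nr$. Put $d_n=r_n-r$ and $D=D(r)=\av{d_n^2}^{1/2}$. Then $\av{d_n}=0$ and $D^2\le\av{r_n^2}\le r$.

\begin{lemma}\label{lem:quad}
If every $\eta_n$ is affine with slope at most $-b\le0$, then
\[
0\le g(r)\le\av{G_n(r)}+\av{\eta_n(r)\,d_n}-\frac b2D^2 .
\]
\end{lemma}
\begin{proof}
Since $\eta_n$ is nonincreasing, a set of mass $r_n$ at node $n$ contains positive mass at most $G_n(r_n)$. So $g(r)\le\av{G_n(r+d_n)}$. Expand the quadratic $G_n$ around $r$.
\end{proof}

We also use the standard bound $\mathrm{KL}\le\chi^2=(p-p')^2/(p'(1-p'))$ for Bernoulli distributions with means $p$ and $p'$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
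Group the nodes into pairs, and give the two nodes of each pair opposite signs $\theta_n\in\{\pm1\}$. If $N$ is odd, give the remaining node $\theta_n=0$. Then $\av{\theta_n}=0$ and $\av{\theta_n^2}\ge2/3$.

(a) Choose the signs of the pairs independently and uniformly. Let $a=8\bar\pi/5<1$ and $\delta^2=1/(1242k)$, so that $\delta\le1/8$. Define
\[
\eta_n(u)=\frac34-\Big(\frac14-\delta\theta_n\Big)\frac ua\quad\text{for }u\le a,\qquad\eta_n(u)=0\quad\text{for }u>a .
\]
The mean prevalence is $5a/8=\bar\pi$. Let $\mathcal O$ denote the samples together with the randomness of the procedure. Put $\hat\theta_n=\E[\theta_n\mid\mathcal O]$ and $\rho=\av{\hat\theta_n^2}^{1/2}$.

We first bound $\rho$. Let $q_\pm$ be the densities of the $2m$ samples of one pair under its two sign choices. On $[0,a]$ we have $\eta_n(1-\eta_n)\ge3/16$. So, for a node in this pair,
\[
\E\hat\theta_n^2=\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le\mathrm{KL}(q_+\|q_-)
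\le2ma\cdot\frac{16}3\int_0^1(2\delta r)^2dr\le23k\delta^2 ,
\]
where we used $ma\le8k/5$. Hence $\E\rho^2\le23k\delta^2$.

Next we bound the pooled AP. All items with $u>a$ are negative, so moving them to the bottom cannot lower it. Having done so, we discard them and rescale all masses by $1/a$, which changes neither $\AP$ nor $L$. In the rescaled instance the mean prevalence is $5/8$, and
\[
G_n(r)=g_0(r)+\tfrac12\delta\theta_nr^2,\qquad g_0(r)=\tfrac34r-\tfrac18r^2\in[\tfrac58r,\tfrac34r].
\]
Let $S_0=\frac12\int_0^1(g_0/r)^2dr+\frac12(\frac58)^2$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:local}
\av{S_n}=S_0+\Big(\frac1{24}+\frac18\Big)\delta^2\av{\theta_n^2}\ge S_0+\frac{\delta^2}9 .
\end{equation}
Lemma~\ref{lem:quad} with $b=1/8$ gives $0\le g\le(g_0-D^2/16)+X$, where $X=\delta r\av{\theta_nd_n}$. From $D^2\le r$ and $\delta\le1/8$ we get
\[
0\le g_0-\frac{D^2}{16}\le\frac{3r}4,\qquad
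\Big(g_0-\frac{D^2}{16}\Big)^2\le g_0^2-\frac{rD^2}{16},\qquad
X^2\le\frac{rD^2}{64}.
\]
The $d_n$ are determined by $\mathcal O$, so $\E[X\mid\mathcal O]\le\delta r\rho D$ by the Cauchy--Schwarz inequality. Therefore
\[
\E[g^2\mid\mathcal O]-g_0^2\le-\frac3{64}rD^2+\frac32\delta\rho r^2D\le12\,\delta^2\rho^2r^3,
\]
where the last step maximizes over $D$. Lemma~\ref{lem:basic}(b) now gives $\E S/N\le S_0+3\delta^2\E\rho^2\le S_0+69k\delta^4$. With \eqref{eq:local},
\[
\E[L-\AP]\ge\frac85\,\delta^2\Big(\frac19-69k\delta^2\Big)=\frac85\cdot\frac{\delta^2}{18}\ge\frac1{14000\,k}.
\]
This is an average over the signs, so some choice of signs satisfies the bound.

(b) Fix the signs and let $\eta_n\equiv\frac12+\tau\theta_n$. For any ranking, $g(r)=r/2+\tau\omega(r)$, where $\omega(r)=\av{\theta_nr_n}$ satisfies $|\omega(r)|\le r$. By Lemma~\ref{lem:basic}(b),
\[
\AP-L=\tau(\alpha-\kappa\tau),\qquad\alpha=\int_0^1\frac{\omega(r)}r\,dr,\qquad\kappa=2\av{\theta_n^2}-\int_0^1\Big(\frac{\omega(r)}r\Big)^2dr\ge\frac13 .
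\]
The numbers $\alpha$ and $\kappa$ depend on the ranking but not on $\tau$. Consider the two instances $\tau=1/8$ and $\tau=1/8+\delta$, now with $\delta=1/(8\sqrt{Nm})$. For every ranking, the two values of $|\AP-L|$ add up to at least $\kappa\delta/8\ge\delta/24$.

The KL divergence between the two laws of the samples is at most $\frac{16}3Nm\delta^2=1/12$. By Pinsker's inequality, their total variation distance is below $1/4$. The two expected errors therefore add up to at least $\frac34\cdot\delta/24$, and one of them is at least $\delta/64$. Since $m\le2k$, this is at least $1/(725\sqrt{Nk})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calib}}\label{app:calib}
\begin{proof}
Let $K=[\pi/2,(1+\pi)/2]$, let $C_0$ be its constant in Definition~\ref{def}, and put $\nu=\min_{p\in K}p(1-p)$ and $\delta=m^{-1/2}$. Give every node
\[
\eta_n(u)=\pi+\delta\big(\tfrac12-u\big).
\]
Take $m$ large enough that these values and $\pi\pm C_0\delta$ lie in $K$. All nodes have the same function $G_n=g_0$, and $g_0(r)\ge\pi r$. Lemma~\ref{lem:quad} gives $0\le g\le g_0-\delta D^2/2$, so $g_0^2-g^2\ge\pi r\delta D^2/2$. By Lemma~\ref{lem:basic}(b), every ranking satisfies
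\begin{equation}\label{eq:disp}
L-\AP=\frac1{2\pi}\int_0^1\frac{g_0^2-g^2}{r^2}\,dr\ge\frac\delta4\int_0^1D(r)^2\,dr .
\end{equation}

Call a node \emph{high} if its output exceeds $\pi$ on mass at least $3/4$, and \emph{low} if its output is below $\pi$ on mass at least $3/4$. Under $\eta\equiv\pi+C_0\delta$, a node is high with probability at least $1/2$. The likelihood ratio of its $m$ samples under that model, relative to our instance, has second moment at most
\[
\big(1+(C_0+1)^2\delta^2/\nu\big)^m\le e^{(C_0+1)^2/\nu}.
\]
By the Cauchy--Schwarz inequality, a node in our instance is high with probability at least $c_0=\frac14e^{-(C_0+1)^2/\nu}$. Comparing with $\eta\equiv\pi-C_0\delta$ shows in the same way that it is low with probability at least $c_0$. Let $\beta_+$ and $\beta_-$ be the fractions of high and low nodes. Since the nodes are independent, $\E[\beta_+\beta_-]\ge(1-1/N)c_0^2\ge c_0^2/2$.

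The items with output above $\pi$ form a top segment of the ranking, of some mass $Nr^*$. If $r^*\ge1/2$, every low node has $r_n\le1/4$ for all $r\in[3/8,1/2]$. If $r^*<1/2$, every high node has $r_n\ge3/4$ for all $r\in[1/2,5/8]$. In either case, these nodes have $|d_n|\ge1/8$ on an interval of length $1/8$. Hence
\[
\int_0^1D^2\,dr\ge\frac{\min\{\beta_+,\beta_-\}}{512}\ge\frac{\beta_+\beta_-}{512}.
\]
By \eqref{eq:disp}, $L-\E[\AP]\ge c_0^2/(4096\sqrt m)$. Since $m\le k/\pi$, the theorem holds with $c=c_0^2\sqrt\pi/4096$.
\end{proof}

Finally, we check the examples listed after Definition~\ref{def}. If $\eta\equiv p$, the labels in rank order are i.i.d.\ Bernoulli variables. Let $Y_j$ be the sum of the first $j$ of them. By Kolmogorov's inequality, $\max_j|Y_j-pj|<\sqrt m$ with probability at least $3/4$. Work on this event, and take $m/10\le j\le9m/10$.

The empirical precision $Y_j/j$ and its interpolated version $\max_{i\ge j}Y_i/i$ are within $10/\sqrt m$ of $p$. The isotonic fit at rank $j$ is the left slope of the least concave majorant $\check Y$ of $Y$, and $\check Y$ also stays within $\sqrt m$ of the line $pj$. By concavity, this slope lies between $(\check Y_m-\check Y_j)/(m-j)$ and $\check Y_j/j$, so it is within $20/\sqrt m$ of $p$. These ranks span positions of mass above $3/4$ with probability tending to $1$, so all three rules satisfy the definition. Platt scaling and binning with a fixed number of bins fit regular parametric models that contain every constant $p\in K$. For them the property is the usual root-$m$ consistency of maximum likelihood.

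\end{document}
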